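\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,tabularx}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FRIS}{\textsc{Fris}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\X}{\mathcal{X}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\word}{\operatorname{word}}

\title{A Dichotomy for Fair Repetitive Interval Scheduling\\ with Parallel Machines and Relaxed Guarantees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In fair repetitive interval scheduling, each of $n$ clients requests one time interval on each of $m$ days, and a schedule is $k$-fair if it serves every client on at least $k$ days. Heeger, Hermelin, Itzhaki, Molter and Shabtay proved that on one machine the existence of such a schedule can be decided in polynomial time for $k\in\{0,m-1,m\}$, and is NP-hard for all other $k\le m$. We extend this dichotomy to any number of identical machines and to approximate solutions. Suppose that a $k$-fair schedule on $M$ machines exists, and that we ask only for an $\ell$-fair schedule on $M'$ machines, where $1\le\ell\le k\le m$ and $M\le M'$. We show that one can be found in polynomial time if
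\[
\frac{k-\ell+1}{m-\ell+1}\ \ge\ \frac{M}{M'+1},
\]
and that the task is NP-hard for every other fixed choice of the five parameters, even with day-independent processing times. In particular, for $m\ge2$ the case $k=m-1$ is NP-hard on two or more machines, which answers a question of Heeger et al. It also follows that, unless $\mathrm P=\mathrm{NP}$, the best approximation ratio for the largest number of rejections of a client on $M$ machines is exactly $M+1$.
\end{abstract}

\section{Introduction}

A provider who meets the same customers every day can rarely accept all of their requests. It can, however, decide how the refusals are distributed, and a natural commitment is that every customer will be served on a prescribed number of days. When it is computationally hard to honor such a commitment, the provider may lower it or may buy more machines. This paper determines exactly how much of either is needed when each request is a fixed time interval.

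\subsection{Fair Repetitive Scheduling}

Scheduling over several days with a guarantee for each client was introduced in~\cite{equitable}, where service is measured by the number of jobs that meet their deadlines. Completion time, waiting time and lateness were treated in~\cite{repetitive}. Koren, Pinedo and Shabtay~\cite{koren} recently settled several cases of that framework with a small number of days.

Our starting point is the just-in-time model of Heeger, Hermelin, Itzhaki, Molter and Shabtay~\cite{source}, denoted there by $1\mid\mathrm{rep}\mid\min_j\sum_i Z_{i,j}$. Their main theorem concerns one machine and exact solutions. With $m$ days and a guarantee of $k\le m$ days per client, the problem is polynomial-time solvable for $k\in\{0,m-1,m\}$ and NP-hard otherwise. The case $k=m-1$ is solved through \textsc{2-Sat}. The authors note that this method does not extend to several machines, and they ask whether that case remains tractable. Their theorem also leaves open what can be guaranteed in the hard cases.

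\subsection{Parallel Machines and Relaxed Guarantees}

We write $[a]=\{1,\dots,a\}$. An instance has $n$ clients and $m$ days. On day $i$, client $j$ has a job with a positive integer processing time $p_{i,j}$ and an integer due date $d_{i,j}$. The job either occupies a machine during the interval $(d_{i,j}-p_{i,j},d_{i,j}]$ or is rejected. Processing times are \emph{day-independent} if $p_{i,j}$ depends only on $j$.

A \emph{schedule} selects a set of jobs on each day. It is \emph{$k$-fair} if it selects at least $k$ jobs of every client. It is \emph{$M$-feasible} if the selected jobs of each day can be run on $M$ identical machines. Since interval graphs are perfect, this holds exactly when no time point of any day lies in more than $M$ selected jobs. For integers $0\le\ell\le k\le m$ and $1\le M\le M'$ we study the following promise problem.

\begin{center}\fbox{\begin{minipage}{0.94\textwidth}
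Relaxed Fair Repetitive Interval Scheduling, $\FRIS(m,k,\ell,M,M')$\\[4pt]
\begin{tabularx}{\textwidth}{@{}lX@{}}
Input: & An instance with $m$ days.\\
Task: & Answer \textsc{yes} if there is a $k$-fair $M$-feasible schedule. Answer \textsc{no} if there is no $\ell$-fair $M'$-feasible schedule. In the remaining case either answer is accepted.
\end{tabularx}
\end{minipage}}\end{center}

\noindent The problem of~\cite{source} is the case $\ell=k$ and $M=M'=1$.

\subsection{Our Contribution}

Our main result classifies the problem for all values of the five parameters.

\begin{theorem}\label{thm:main}
Let $0\le\ell\le k\le m$ and $1\le M\le M'$ be integers.
\begin{itemize}
\item[$(i)$] Suppose that $\ell=0$ or
\begin{equation}\label{eq:threshold}
\frac{k-\ell+1}{m-\ell+1}\ \ge\ \frac{M}{M'+1}.
\end{equation}
Then in polynomial time one can either find an $\ell$-fair $M'$-feasible schedule or conclude correctly that no $k$-fair $M$-feasible schedule exists. The five parameters may be part of the input.
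\item[$(ii)$] For every other fixed choice of the parameters, $\FRIS(m,k,\ell,M,M')$ is NP-hard. This holds even if processing times are day-independent, all numbers are polynomially bounded, and any two jobs of a day are nested or disjoint.
\end{itemize}
\end{theorem}

For $\ell=k$ and $M'=M$, inequality~\eqref{eq:threshold} becomes $M(m-k)\le1$. This gives the following statement, whose case $M=1$ is the dichotomy of~\cite{source}.

\begin{corollary}\label{cor:exact}
Fix $0\le k\le m$ and $M\ge1$. Deciding whether a $k$-fair $M$-feasible schedule exists takes polynomial time if $k\in\{0,m\}$, or if $M=1$ and $k=m-1$. In all other cases it is NP-complete.
\end{corollary}

Thus the question of~\cite{source} has a negative answer unless $\mathrm P=\mathrm{NP}$, already for two machines and two days. Theorem~\ref{thm:main} also determines how well the hard cases can be approximated.

\begin{corollary}\label{cor:approx}
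The following statements hold.
\begin{itemize}
\item[$(i)$] On one machine, if $1\le k<m$ and a $k$-fair schedule exists, then a $\max\{0,2k-m+1\}$-fair schedule can be found in polynomial time. For fixed $m$ and $k$, every larger guarantee $\ell\le k$ is NP-hard to achieve.
\item[$(ii)$] For every fixed $M\ge1$, the largest number of rejections of a client in an $M$-feasible schedule can be minimized to within a factor $M+1$ in polynomial time. Every smaller constant factor is NP-hard to achieve when $m$ is part of the input.
\item[$(iii)$] Fix any $k,M'\ge1$ and $m>k(M'+1)$. It is NP-hard to serve every client even once on $M'$ machines, given that every client can be served $k$ times on one machine.
\end{itemize}
\end{corollary}

\paragraph{Closest earlier work.}
The threshold~\eqref{eq:threshold} is familiar from promise constraint satisfaction. For $M=M'=1$ it is the threshold of Austrin, Guruswami and H{\aa}stad~\cite{agh} for promise \textsc{Sat}. For $M=M'$ it is that of Brandts, Wrochna and \v{Z}ivn\'y~\cite{bwz} for \textsc{SetSat}. The general ratio occurs in the dichotomy of Ficak, Kozik, Ol\v{s}\'ak and Stankiewicz~\cite{fkos} for symmetric Boolean problems. Our algorithm, given in Section~\ref{sec:algorithm}, applies the rounding method of Brakensiek and Guruswami~\cite{bg} directly. The main contribution of this paper is the hardness side.

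In the problems just cited, any variable may appear in any position of any number of constraints. Scheduling instances are far more restricted. Each job counts toward only one client, the conflicts within a day must come from intervals, and each client has exactly one job per day. Local gadgets that copy a variable are not readily available, since they would have to survive the relaxation from $(k,M)$ to $(\ell,M')$. We deal with these restrictions in two steps.

Section~\ref{sec:cores} handles the division into days. It proves a structural lemma for a tuple of $m$ different set families, one for each day. When all the families coincide, the lemma is essentially the result on small fixing sets in~\cite{fkos}, proved there by a combinatorial induction. Our proof is analytic and rests on a sharp threshold theorem of Kalai~\cite{kalai}. That theorem was previously applied to promise problems by Brakensiek, Guruswami and Sandeep~\cite{bgs}.

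Section~\ref{sec:hardness} handles the other two restrictions. It builds an instance in a constant number of rounds, placing new jobs inside old ones, and reads one truth assignment from each round. Layers of nested intervals were used by Chuzhoy and Naor~\cite{cn} to prove hardness of machine minimization, where every job must be run in one of its listed intervals. A related recursion appears in Bradshaw's star forests with no cooperative coloring~\cite{bradshaw}. We combine our construction with the layered version of \textsc{Label Cover} from~\cite{dgkr,bwz}.

\section{Label Cover and Sharp Thresholds}\label{sec:prelim}

The hardness proof uses two external results, which we state in this section.

A \textsc{Label Cover} instance $\Gamma$ over a finite alphabet $\Lambda$ consists of disjoint vertex sets $U$ and $V$, a nonempty multiset $E$ of edges $(u,v)\in U\times V$, and a map $\pi_e\colon\Lambda\to\Lambda$ for each $e\in E$. A labeling $\lambda\colon U\cup V\to\Lambda$ satisfies $e=(u,v)$ if $\pi_e(\lambda(u))=\lambda(v)$. Let $\val(\Gamma)$ be the largest fraction of edges satisfied by a labeling.

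\begin{theorem}[PCP theorem and parallel repetition~\cite{almss,as,raz}]\label{thm:lc}
For every $\delta>0$ there is a finite alphabet $\Lambda$ for which it is NP-hard to distinguish $\val(\Gamma)=1$ from $\val(\Gamma)\le\delta$.
\end{theorem}

An \emph{up-set} on a finite set $\Omega$ is a family $F\subseteq2^\Omega$ that is closed under taking supersets. It is \emph{nontrivial} if $\emptyset\notin F$ and $\Omega\in F$. For $T\subseteq S\subseteq\Omega$, the \emph{restriction}
\[
F[S,T]=\{A\subseteq\Omega\setminus S: T\cup A\in F\}
\]
is an up-set on $\Omega\setminus S$. We abbreviate $F^{x,1}=F[\{x\},\{x\}]$ and $F^{x,0}=F[\{x\},\emptyset]$.

A \emph{$p$-random} subset contains each element independently with probability $p$. We write $\mu_p(F)$ for the probability that a $p$-random subset of the ground set of $F$ belongs to $F$. If $F$ is nontrivial, then $\mu_p(F)$ increases continuously and strictly from $0$ to $1$, and we let $p_\eta(F)$ be the value of $p$ at which it equals $\eta$. For $0<\eps<1/2$, we call $F$ \emph{$\eps$-coarse} if it is nontrivial and $p_{1-\eps}(F)-p_\eps(F)>\eps$. The \emph{influence} and the \emph{Shapley value} of $x\in\Omega$ are
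\[
I_x^p(F)=\mu_p(F^{x,1})-\mu_p(F^{x,0})\in[0,1]
\qquad\text{and}\qquad
\psi_x(F)=\int_0^1 I_x^p(F)\,dp.
\]

\begin{theorem}[Kalai~\cite{kalai}; Kalai and Lifshitz~{\cite[Theorem 1.2]{kl}}]\label{thm:kalai}
For every $0<\eps<1/2$ there is $\gamma>0$ such that every $\eps$-coarse up-set $F$, on a ground set of any size, has an element $x$ with $\psi_x(F)>\gamma$.
\end{theorem}

The version in~\cite{kalai} assumes that $p_{1/2}(F)$ is bounded away from $0$ and $1$, while the one in~\cite{kl} does not. The assumption is harmless here. Taking unions of independent samples gives $p_{1-\eps}\le\lceil\log_2(1/\eps)\rceil\,p_{1/2}$, and taking intersections gives $1-p_{\eps}\le\lceil\log_2(1/\eps)\rceil\,(1-p_{1/2})$. So the assumption holds automatically for $\eps$-coarse up-sets.

We also need a standard coupling.

\begin{lemma}\label{lem:coupling}
Let $q_1,\dots,q_a\in[0,1]$ have sum $s$. Every finite set has jointly distributed subsets $A_1,\dots,A_a$ such that each $A_t$ is $q_t$-random and each element always lies in $\lfloor s\rfloor$ or $\lceil s\rceil$ of them.
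\end{lemma}

\begin{proof}
Cut $[0,s)$ into consecutive half-open intervals $J_1,\dots,J_a$ of lengths $q_1,\dots,q_a$. For each element $x$, draw $\xi_x\in[0,1)$ uniformly and independently, and put $x$ in $A_t$ if $J_t$ meets $\xi_x+\mathbb Z$. This has probability $q_t$. Each $J_t$ contains at most one point of $\xi_x+\mathbb Z$, and $[0,s)$ contains $\lfloor s\rfloor$ or $\lceil s\rceil$ such points.
\end{proof}

\section{The Tractable Cases}\label{sec:algorithm}

In this section we prove the first part of Theorem~\ref{thm:main}. We round a linear program at the value $\theta=M/(M'+1)$. To cover the case of equality in~\eqref{eq:threshold}, we first move every coordinate away from $\theta$, as in~\cite{bg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(i)$]
For $\ell=0$ the empty schedule suffices, so assume that $\ell\ge1$ and that~\eqref{eq:threshold} holds. Let $P\subseteq[0,1]^{mn}$ be the polytope of all vectors $(x_{i,j})$ that satisfy the following constraints:
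\begin{itemize}
\item $\sum_i x_{i,j}\ge k$ for each client $j$;
\item for each day and each due date $d$ of that day, the variables of the jobs of that day containing $d$ sum to at most $M$.
\end{itemize}
The incidence vector of a $k$-fair $M$-feasible schedule lies in $P$. It has no coordinate equal to $\theta$, because $0<\theta<1$. We minimize and maximize each coordinate over $P$. If $P$ is empty or some coordinate equals $\theta$ throughout $P$, we report that no such schedule exists.

Otherwise, number the coordinates $1,\dots,mn$. For each coordinate $e$ we have found a vertex $y^e$ of $P$ with $y^e_e\ne\theta$. Start with $x=y^1$. For $e=2,\dots,mn$, replace $x$ by $(1-\rho)x+\rho y^e$, choosing $\rho\in\{0,\frac1{mn},\frac2{mn},\dots,1\}$ so that none of the first $e$ coordinates equals $\theta$. Each of these coordinates is an affine function of $\rho$ that is not identically $\theta$. It therefore excludes at most one of the $mn+1$ candidates, and a suitable $\rho$ exists. The final point $x\in P$ has polynomial encoding length and no coordinate equal to $\theta$.

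Select the jobs with $x_{i,j}>\theta$. If $M'+1$ selected jobs of one day had a common point, they would all contain the earliest of their due dates. Their variables would sum to more than $(M'+1)\theta=M$, which is impossible. So the schedule is $M'$-feasible. If a client $j$ were served on fewer than $\ell$ days, then at least $m-\ell+1\ge1$ of its variables would be strictly below $\theta$. By~\eqref{eq:threshold} we would get
\[
\sum_i x_{i,j}<(\ell-1)+(m-\ell+1)\theta\le k,
\]
which is again impossible. So the schedule is $\ell$-fair.
\end{proof}

\section{Small Cores}\label{sec:cores}

The essential case of the hardness result is $\ell=1$. Throughout this section and Sections~\ref{sec:rounds} and~\ref{sec:reduction}, we write $N=M'+1$ and fix positive integers with
\begin{equation}\label{eq:gap}
\frac km<\frac MN<1.
\end{equation}

Consider a collection of $k$-fair $M$-feasible schedules indexed by a set $\Omega$. We may merge them by choosing an up-set $F_i$ on $\Omega$ for each day $i$, and selecting a job of day $i$ when the set of schedules that select it belongs to $F_i$. The following conditions ensure that the result is $1$-fair and $(N-1)$-feasible.

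\begin{definition}
A tuple $(F_1,\dots,F_m)$ of up-sets on a finite set $\Omega$ is \emph{valid} if the following hold.
\begin{itemize}
\item[(V1)] If every element of $\Omega$ lies in at least $k$ of the sets $A_1,\dots,A_m\subseteq\Omega$, then $A_i\in F_i$ for some $i$.
\item[(V2)] If every element of $\Omega$ lies in at most $M$ of the sets $A_1,\dots,A_N\subseteq\Omega$, then no $F_i$ contains all of $A_1,\dots,A_N$.
\end{itemize}
The sets in these lists need not be distinct.
\end{definition}

We will show that every valid tuple singles out a bounded number of elements of $\Omega$. The \emph{dual} of an up-set $F$ is the up-set
\[
F^*=\{B\subseteq\Omega:\Omega\setminus B\notin F\}.
\]
It consists of the sets that intersect every member of $F$.

\begin{definition}
A set $D\subseteq\Omega$ is a \emph{$c$-core} of an up-set $H$ if some member of $H$ of size at most $c$ is a subset of $D$, and every member of $H$ of size at most $c$ intersects $D$.
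\end{definition}

We begin with a regularity lemma, proved by the usual method of increasing a bounded potential. It says that all thresholds are likely to be sharp once a bounded set of elements has been fixed at random.

\begin{lemma}\label{lem:regular}
For all $0<q<1$ and $0<\eps<1/2$ there is an integer $c=c(m,q,\eps)\ge1$ with the following property. For any up-sets $F_1,\dots,F_m$ on a finite set $\Omega$, there is $S\subseteq\Omega$ with $|S|\le c$ such that, for a $q$-random $T\subseteq S$,
\[
\Pr\bigl[F_i[S,T]\text{ is $\eps$-coarse}\bigr]\le\eps\qquad\text{for every }i\in[m].
\]
\end{lemma}

\begin{proof}
Take $\gamma$ from Theorem~\ref{thm:kalai}. For an up-set $G$ define
\[
\Phi(G)=\int_0^q\mu_p(G)\,dp+\int_q^1\bigl(1-\mu_p(G)\bigr)\,dp\ \in[0,1].
\]
Let $x$ be an element of the ground set of $G$. From $\mu_p(G)=p\,\mu_p(G^{x,1})+(1-p)\mu_p(G^{x,0})$ we get
\[
q\,\mu_p(G^{x,1})+(1-q)\mu_p(G^{x,0})-\mu_p(G)=(q-p)I_x^p(G).
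\]
Integrating gives
\begin{equation}\label{eq:increment}
q\,\Phi(G^{x,1})+(1-q)\Phi(G^{x,0})-\Phi(G)=\int_0^1|q-p|\,I_x^p(G)\,dp\ \ge0.
\end{equation}
The values of $p$ with $|p-q|<\gamma/4$ contribute at most $\gamma/2$ to $\psi_x(G)$. Hence, if $\psi_x(G)>\gamma$, the integral in~\eqref{eq:increment} is at least $(\gamma/4)(\gamma/2)=\gamma^2/8$.

For $S\subseteq\Omega$ let $\Psi(S)=\sum_i\E_T\,\Phi(F_i[S,T])\in[0,m]$, where $T\subseteq S$ is $q$-random. Start with $S=\emptyset$, and suppose that the current set $S$ fails the conclusion for some index $i$. For each $T\subseteq S$ such that $F_i[S,T]$ is $\eps$-coarse, choose $x_T\in\Omega\setminus S$ with $\psi_{x_T}(F_i[S,T])>\gamma$. Let $S'$ be $S$ together with all these elements, so that $|S'|\le|S|+2^{|S|}$.

To compare $\Psi(S')$ with $\Psi(S)$, condition on $T$ and fix the elements of $S'\setminus S$ at random, one at a time. By~\eqref{eq:increment}, no step decreases the expected potential of any of the $m$ families. If $F_i[S,T]$ is $\eps$-coarse, we fix $x_T$ first, and this step gains at least $\gamma^2/8$ for family $i$. Therefore $\Psi(S')\ge\Psi(S)+\eps\gamma^2/8$.

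We replace $S$ by $S'$ and repeat. The process stops after at most $8m/(\eps\gamma^2)$ repetitions, so the final size of $S$ is bounded independently of $\Omega$.
\end{proof}

\begin{lemma}\label{lem:core}
There are constants $c$ and $C$, depending only on $m,k,M,N$, such that for every valid tuple, one of the $2m$ up-sets $F_1,\dots,F_m,F_1^*,\dots,F_m^*$ has a $c$-core of size at most $C$.
\end{lemma}

\begin{proof}
Put $q=k/m$ and $\theta=M/N$, so that $0<q<\theta<1$. Fix $\eps>0$ with $\eps<1/(m+N)$ and $q+2\eps\le\theta$. Take $c$ and $S$ from Lemma~\ref{lem:regular}. Choose an integer $Q\ge1$ with $(1-(1-q)^c)^Q\le\eps$, and set $C=c(N+c+Q)$.

It suffices to find, among the $2m$ up-sets, an up-set $H$ with three properties:
\begin{itemize}
\item $\emptyset\notin H$;
\item $H$ has a member of size at most $c$;
\item $H$ has at most $N+c+Q$ pairwise disjoint members of size at most $c$.
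\end{itemize}
Indeed, the union of a maximal collection of pairwise disjoint members of size at most $c$ is then the required core.

By (V2), no $F_i$ contains $\emptyset$ or has $N$ pairwise disjoint members. So we are done if some $F_i$ has a member of size at most $c$, and we assume that none does. Then $\emptyset\notin F_i[S,T]$ for all $i$ and all $T\subseteq S$, so each of these restrictions is either nontrivial or the empty family. Define
\[
\alpha_i(T)=\begin{cases}p_\eps(F_i[S,T])&\text{if $F_i[S,T]$ is nontrivial,}\\1&\text{if $F_i[S,T]$ is the empty family.}\end{cases}
\]
In both cases $\mu_{\alpha_i(T)}(F_i[S,T])\le\eps$. In expectations below, $T$ is a $q$-random subset of $S$.

\medskip\noindent\emph{Step 1: some index $i$ satisfies $\E\,\alpha_i(T)<q$.}
Let $T_1,\dots,T_m\subseteq S$ cover every element of $S$ at least $k$ times. We claim that $\sum_i\alpha_i(T_i)<k$. Otherwise, Lemma~\ref{lem:coupling} gives $\alpha_i(T_i)$-random sets $A_i\subseteq\Omega\setminus S$ that cover every element of $\Omega\setminus S$ at least $k$ times. The probability that $T_i\cup A_i\in F_i$ for some $i$ is at most $m\eps<1$. An outcome in which this happens for no $i$ contradicts (V1), and the claim follows.

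Since $mq=k$, Lemma~\ref{lem:coupling} gives $q$-random sets $T_1,\dots,T_m\subseteq S$ that always cover each element exactly $k$ times. Taking expectations in the claim yields $\sum_i\E\,\alpha_i(T)<k$. We fix an index $i$ with $\E\,\alpha_i(T)<q$ for the rest of the proof.

\medskip\noindent\emph{Step 2: $S\in F_i^*$.}
Suppose instead that $\Omega\setminus S\in F_i$. Then every $F_i[S,T]$ is nontrivial, and we may define $\beta(T)=p_{1-\eps}(F_i[S,T])$.

Let $T_1,\dots,T_N\subseteq S$ cover every element at most $M$ times. We claim that $\sum_t\beta(T_t)>M$. Otherwise, Lemma~\ref{lem:coupling} gives $\beta(T_t)$-random sets $A_t\subseteq\Omega\setminus S$ that cover every element at most $M$ times. With probability at least $1-N\eps>0$, all the sets $T_t\cup A_t$ belong to $F_i$. This contradicts (V2), and the claim follows.

Since $Nq<M$, Lemma~\ref{lem:coupling} gives $q$-random sets $T_1,\dots,T_N\subseteq S$ that always cover each element at most $M$ times. Taking expectations yields $\E\,\beta(T)>\theta$. On the other hand, $\beta(T)-\alpha_i(T)$ is always at most $1$, and by the choice of $S$ it exceeds $\eps$ with probability at most $\eps$. Hence
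\[
\E\,\beta(T)\le\E\,\alpha_i(T)+2\eps<q+2\eps\le\theta,
\]
a contradiction.

\medskip\noindent\emph{Step 3: $F_i^*$ has few disjoint small members.}
By Step~1 there is $T\subseteq S$ with $\alpha_i(T)<q$. The restriction $G=F_i[S,T]$ is then nontrivial, and $\mu_q(G)>\eps$. In particular $F_i$ has a member, so $\emptyset\notin F_i^*$.

Suppose that $F_i^*$ has $c+Q$ pairwise disjoint members of size at most $c$. At least $Q$ of them avoid $S$. For each $A\in G$, the set $T\cup A\in F_i$ intersects all of these $Q$ sets, and so $A$ itself does. A $q$-random set intersects all of them with probability at most $(1-(1-q)^c)^Q\le\eps$. This contradicts $\mu_q(G)>\eps$.

\medskip
Steps~2 and~3 show that $H=F_i^*$ has the three required properties.
\end{proof}

Finally, we check that cores are compatible with maps. For an up-set $H$ on $\Omega$ and a map $\pi\colon\Omega\to\Omega$, let $H^\pi=\{B\subseteq\Omega:\pi^{-1}(B)\in H\}$.

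\begin{lemma}\label{lem:minor}
We have $(H^*)^\pi=(H^\pi)^*$. If $D$ is a $c$-core of $H$ and $D'$ is a $c$-core of $H^\pi$, then $\pi(D)\cap D'\ne\emptyset$.
\end{lemma}

\begin{proof}
The first statement holds because preimages commute with complements. For the second, take $A\in H$ with $A\subseteq D$ and $|A|\le c$. Since $\pi^{-1}(\pi(A))\supseteq A$, the set $\pi(A)$ is a member of $H^\pi$. It has size at most $c$, so it intersects $D'$.
\end{proof}

\section{The Hard Cases}\label{sec:hardness}

In this section we prove the second part of Theorem~\ref{thm:main}. We first show how nested intervals can simulate a system of constraints in which variables are reused freely. We then encode \textsc{Label Cover} by such a system, and finally pass from $\ell=1$ to general $\ell$.

\subsection{Simulating constraints by nested intervals}\label{sec:rounds}

\begin{definition}
A \emph{constraint system} consists of the following, all listed explicitly:
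\begin{itemize}
\item disjoint finite sets $\X_1,\dots,\X_m$ of \emph{variables}, with union $\X$;
\item a reflexive and transitive relation $\preceq$ on each $\X_i$;
\item a set $\mathcal C\subseteq\X_1\times\dots\times\X_m$ of \emph{client constraints};
\item for each $i$, a set $\mathcal P_i\subseteq\X_i^N$ of \emph{machine constraints}.
\end{itemize}
A set $Y\subseteq\X$ is \emph{closed} if $y\in Y$ and $y\preceq z$ imply $z\in Y$. A closed set is a \emph{solution} if it contains at least $k$ entries of every client constraint and at most $M$ entries of every machine constraint, where entries are counted by position. A set \emph{violates} a machine constraint if it contains all $N$ of its entries.
\end{definition}

\begin{lemma}\label{lem:rounds}
For every fixed integer $R\ge1$, a constraint system can be transformed in polynomial time into an instance $\mathcal I$ with $m$ days such that the following hold.
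\begin{itemize}
\item[$(a)$] If the system has a solution, then $\mathcal I$ has a $k$-fair $M$-feasible schedule.
\item[$(b)$] If $\mathcal I$ has a $1$-fair $(N-1)$-feasible schedule, then there are closed sets $Y_1,\dots,Y_R$ such that each $Y_t$ contains an entry of every client constraint, and each machine constraint is violated by $Y_t$ for at most $N-1$ indices $t$.
\end{itemize}
In $\mathcal I$, processing times are day-independent, all numbers are polynomially bounded, and any two jobs of a day are nested or disjoint.
\end{lemma}

\begin{proof}
Call a sequence $(y_1,\dots,y_a)$ of variables from $\X_i$ \emph{admissible} if $a\le N$ and some $(z_1,\dots,z_N)\in\mathcal P_i$ satisfies $y_s\preceq z_s$ for all $s\le a$.

For each day $i$ we grow a rooted tree $\mathcal T_i$. Its nodes other than the root are the jobs of day $i$, and each job is labeled by a variable of $\X_i$. For a node $v$, let $\word(v)$ be the sequence of labels on the path from the root to $v$, including $v$. The word of the root is empty.

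The roots are created in round $0$. In round $t=1,\dots,R$, we consider every client constraint $(y_1,\dots,y_m)$ and every tuple $(v_1,\dots,v_m)$ such that, for all $i$,
\begin{itemize}
\item $v_i$ is a node of $\mathcal T_i$ created before round $t$, and
\item $\word(v_i)$ followed by $y_i$ is admissible.
\end{itemize}
For each such choice we create one client. Its job on day $i$ is a new child of $v_i$ with label $y_i$.

All trees have the same number $\nu_t$ of nodes after round $t$. We have $\nu_0=1$ and $\nu_t\le\nu_{t-1}+|\mathcal C|\,\nu_{t-1}^m$. As $m$ and $R$ are constants, the total number $n$ of clients is polynomial.

We now assign intervals. Let $B=n+1$, and give every node of round $t$ the length $B^{R-t}$. Each root receives $(0,B^R]$. Working downward, we place the children of each node side by side inside its interval. They fit, because a node of round $t$ has fewer than $B$ children, each of length at most $B^{R-t-1}$. Two jobs of a day now intersect exactly when one is an ancestor of the other, and in that case they are nested. All jobs of a client are created in the same round, so they have the same processing time. All numbers are at most $B^R$.

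\medskip\noindent$(a)$
Let $Y$ be a solution, and select every job whose label lies in $Y$. The labels of a client form a client constraint, so the schedule is $k$-fair. The jobs containing a given time point, if there are any, form a path from a child of the root to some node $v$. The sequence $\word(v)=(y_1,\dots,y_a)$ is admissible, as witnessed by some machine constraint $(z_1,\dots,z_N)$. Since $Y$ is closed, $y_s\in Y$ implies $z_s\in Y$. So at most $M$ jobs on the path are selected.

\medskip\noindent$(b)$
Fix a $1$-fair $(N-1)$-feasible schedule. Say that a variable $y\in\X_i$ is \emph{present in round $t$} if the following holds:
\begin{quote}
every node $v$ of $\mathcal T_i$ that was created before round $t$, and for which $\word(v)$ followed by $y$ is admissible, has a selected child that was created in round $t$ and has label $y$.
\end{quote}
Let $Y_t$ be the set of all $z$ such that some $y\preceq z$ is present in round $t$. This set is closed and contains all variables present in round $t$.

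Suppose that $Y_t$ contains no entry of a client constraint $(y_1,\dots,y_m)$. Then no $y_i$ is present in round $t$, and for each $i$ we can choose a node $v_i$ that witnesses this. Round $t$ creates a client for this constraint and the tuple $(v_1,\dots,v_m)$. By the choice of the nodes $v_i$, none of its jobs is selected. This contradicts $1$-fairness.

Suppose next that $(z_1,\dots,z_N)\in\mathcal P_i$ is violated by $Y_{t_1},\dots,Y_{t_N}$, where $t_1<\dots<t_N$. For each $s$, choose a variable $y_s\preceq z_s$ that is present in round $t_s$. Every prefix of $(y_1,\dots,y_N)$ is admissible. Let $v_0$ be the root of $\mathcal T_i$. Assume inductively that $v_{s-1}$ was created before round $t_s$ and has the word $(y_1,\dots,y_{s-1})$. Since $y_s$ is present in round $t_s$, the node $v_{s-1}$ has a selected child $v_s$ that was created in round $t_s$ and has label $y_s$. We obtain $N$ selected nested jobs $v_1,\dots,v_N$, which contradicts $(N-1)$-feasibility.
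\end{proof}

\subsection{The reduction from Label Cover}\label{sec:reduction}

\begin{theorem}\label{thm:one}
If~\eqref{eq:gap} holds, then $\FRIS(m,k,1,M,N-1)$ is NP-hard, even under the restrictions listed in Theorem~\ref{thm:main}$(ii)$.
\end{theorem}

\begin{proof}
We choose the constants in the following order. Take $c$ and $C$ from Lemma~\ref{lem:core}, and put $h=2m$. Fix a positive $\delta<1/(h(h+1)C^2)$, and let $\Lambda$ be the alphabet that Theorem~\ref{thm:lc} provides for $\delta$. Finally, set
\[
\Omega=\Lambda^h,\qquad K=m\,2^{N|\Omega|},\qquad R=2(h+1)KN.
\]

Let $\Gamma$ be a \textsc{Label Cover} instance over $\Lambda$. We form layers as in~\cite{dgkr,bwz}. The set of \emph{points} is $W=\bigcup_{a=0}^h V^a\times U^{h-a}$. A \emph{chain} is a tuple $\mathbf e=(e_1,\dots,e_h)\in E^h$. Writing $e_j=(u_j,v_j)$, the chain has the $h+1$ distinct points
\[
w_a(\mathbf e)=(v_1,\dots,v_a,u_{a+1},\dots,u_h),\qquad 0\le a\le h.
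\]
For $a<b$, the map $\pi^{\mathbf e}_{a,b}\colon\Omega\to\Omega$ applies $\pi_{e_j}$ to coordinate $j$ for $a<j\le b$, and leaves all other coordinates unchanged.

We construct the following constraint system.
\begin{itemize}
\item The set $\X_i$ consists of the triples $(i,w,A)$ with $w\in W$ and $A\subseteq\Omega$.
\item The relation $\preceq$ is the reflexive and transitive closure of two kinds of pairs. First, $(i,w,A)\preceq(i,w,A')$ whenever $A\subseteq A'$. Second, for every chain $\mathbf e$, all $a<b$ and all $A\subseteq\Omega$, the variables
\[
\bigl(i,w_a(\mathbf e),(\pi^{\mathbf e}_{a,b})^{-1}(A)\bigr)\qquad\text{and}\qquad\bigl(i,w_b(\mathbf e),A\bigr)
\]
are related in both directions.
\item For each point $w$ and all sets $A_1,\dots,A_m$ that cover every element of $\Omega$ at least $k$ times, there is a client constraint $((1,w,A_1),\dots,(m,w,A_m))$.
\item For each point $w$, each day $i$, and all sets $A_1,\dots,A_N$ that cover every element of $\Omega$ at most $M$ times, there is a machine constraint $((i,w,A_1),\dots,(i,w,A_N))$.
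\end{itemize}
The system can be built in polynomial time, and each point has at most $K$ machine constraints. Let $\mathcal I$ be the instance that Lemma~\ref{lem:rounds} produces from it with $R$ rounds.

\medskip\noindent$(\Rightarrow)$
Suppose that a labeling $\lambda$ satisfies all edges of $\Gamma$. Apply it coordinatewise to obtain $\lambda(w)\in\Omega$ for each point $w$. Then $\pi^{\mathbf e}_{a,b}(\lambda(w_a(\mathbf e)))=\lambda(w_b(\mathbf e))$ for all $\mathbf e$ and $a<b$. It follows that $\{(i,w,A):\lambda(w)\in A\}$ is closed. By the definition of the constraints, this set is a solution. So $\mathcal I$ has a $k$-fair $M$-feasible schedule, by Lemma~\ref{lem:rounds}$(a)$.

\medskip\noindent$(\Leftarrow)$
Suppose that $\mathcal I$ has a $1$-fair $(N-1)$-feasible schedule. We show that $\val(\Gamma)>\delta$. Take $Y_1,\dots,Y_R$ from Lemma~\ref{lem:rounds}$(b)$. Call a point \emph{clean} for $Y_t$ if $Y_t$ violates none of its machine constraints, and call a chain clean if all its points are. A given chain fails to be clean for at most $(h+1)K(N-1)<R/2$ indices $t$. By averaging, there is a set $Y=Y_t$ for which at least half of all chains are clean. From now on, cleanness refers to this set.

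For each point $w$ and day $i$, let $F_i^w=\{A\subseteq\Omega:(i,w,A)\in Y\}$. Since $Y$ is closed, these families are up-sets, and
\begin{equation}\label{eq:consistent}
F_i^{w_b(\mathbf e)}=\bigl(F_i^{w_a(\mathbf e)}\bigr)^{\pi}\qquad\text{for }\pi=\pi^{\mathbf e}_{a,b}.
\end{equation}
The tuple $(F_1^w,\dots,F_m^w)$ satisfies (V1), because $Y$ contains an entry of every client constraint. If $w$ is clean, the tuple also satisfies (V2).

For each clean point $w$, use Lemma~\ref{lem:core} to choose an index $i$, one of the two up-sets $F_i^w$ and $(F_i^w)^*$, and a $c$-core $D_w$ of it with $1\le|D_w|\le C$. The \emph{type} of $w$ records the index $i$ and whether the dual was chosen, so there are $2m$ types. For every other point, let $D_w$ be an arbitrary singleton in $\Omega$.

A clean chain $\mathbf e$ has $2m+1$ points, so two of them, say $w_a(\mathbf e)$ and $w_b(\mathbf e)$ with $a<b$, have the same type. By~\eqref{eq:consistent} and Lemma~\ref{lem:minor},
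\begin{equation}\label{eq:meet}
\pi^{\mathbf e}_{a,b}\bigl(D_{w_a(\mathbf e)}\bigr)\cap D_{w_b(\mathbf e)}\ne\emptyset.
\end{equation}
There are $h(h+1)/2$ pairs $a<b$. We can therefore fix one pair for which~\eqref{eq:meet} holds for at least a $1/(h(h+1))$ fraction of all chains.

Choose $g(w)\in D_w$ uniformly and independently for each point $w$. A chain that satisfies~\eqref{eq:meet} also satisfies
\begin{equation}\label{eq:agree}
\pi^{\mathbf e}_{a,b}\bigl(g(w_a(\mathbf e))\bigr)=g(w_b(\mathbf e))
\end{equation}
with probability at least $1/C^2$. Hence some choice of $g$ makes~\eqref{eq:agree} hold for more than a $\delta$ fraction of all chains. By averaging again, we can fix the edges $e_j$ with $j\ne b$ so that~\eqref{eq:agree} holds for more than a $\delta$ fraction of the choices of $e_b=(u,v)\in E$.

Now $w_a(\mathbf e)$ depends only on $u$, and $w_b(\mathbf e)$ depends only on $v$. Let $\lambda(u)$ be coordinate $b$ of $g(w_a(\mathbf e))$, and let $\lambda(v)$ be coordinate $b$ of $g(w_b(\mathbf e))$. Isolated vertices are labeled arbitrarily. Coordinate $b$ of~\eqref{eq:agree} states that $\pi_{e_b}(\lambda(u))=\lambda(v)$. Thus $\val(\Gamma)>\delta$, and the theorem follows from Theorem~\ref{thm:lc}.
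\end{proof}

\subsection{Completing the dichotomy}

It remains to raise the target from $1$ to $\ell$. As in~\cite{source}, we do this by adding days without conflicts.

\begin{proof}[Proof of Theorem~\ref{thm:main}$(ii)$]
Suppose that $\ell\ge1$ and that~\eqref{eq:threshold} fails. Put $m_0=m-\ell+1$ and $k_0=k-\ell+1\ge1$. Then $k_0/m_0<M/(M'+1)<1$, so Theorem~\ref{thm:one} applies to $\FRIS(m_0,k_0,1,M,M')$.

Given an instance from that theorem, append $\ell-1$ days. On each new day, every client keeps its processing time and the jobs are placed side by side. This preserves all the stated restrictions. A $k_0$-fair $M$-feasible schedule extends to a $k$-fair one by selecting all new jobs. Conversely, an $\ell$-fair $M'$-feasible schedule of the extended instance serves every client at least once on the original days.
\end{proof}

Corollary~\ref{cor:exact} follows as explained in the introduction, since a schedule can be checked in polynomial time.

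\begin{proof}[Proof of Corollary~\ref{cor:approx}]
For $M=M'=1$, inequality~\eqref{eq:threshold} is equivalent to $\ell\le2k-m+1$, which gives~$(i)$. Part~$(iii)$ is the case $\ell=M=1$ of Theorem~\ref{thm:main}$(ii)$.

For~$(ii)$, let $r^*$ be the optimal value. Whether $r^*=0$ can be checked directly. Otherwise, for $r=1,\dots,m$, run the algorithm of Theorem~\ref{thm:main} with
\[
M'=M,\qquad k=m-r,\qquad \ell=\max\{0,\,m-(M+1)r+1\}.
\]
If $\ell\ge1$, then~\eqref{eq:threshold} holds with equality. The first schedule is returned for some $r\le r^*$, and it rejects each client at most $(M+1)r^*-1$ times.

For the lower bound, fix $r\ge2$ and take $m=(M+1)r-1$, $k=m-r$, $\ell=1$ and $M'=M$. Then $k/m=(Mr-1)/((M+1)r-1)<M/(M+1)$. So it is NP-hard to distinguish $r^*\le r$ from $r^*=(M+1)r-1$. The ratio of these values is $M+1-1/r$, and $r$ can be arbitrarily large.
\end{proof}

\section{Summary and Discussion}

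For every fixed number of days, one inequality separates the fairness and machine guarantees that can be achieved in polynomial time from those that are NP-hard. Rounding the natural linear program achieves all of the former. The tractability of $k=m-1$ on one machine, found in~\cite{source}, is the case of equality in~\eqref{eq:threshold} with $\ell=k$ and $M=M'=1$.

\subsection{Identical processing times}

Our hard instances have day-independent processing times, but different clients may have different ones. For the relaxed problem this cannot be avoided in general, as a variant of the matching algorithm of~\cite{source} shows.

\begin{proposition}\label{prop:identical}
If all processing times are equal and a $k$-fair $M$-feasible schedule exists, then a $k$-fair $2M$-feasible schedule can be found in polynomial time.
\end{proposition}

\begin{proof}
Let $p$ be the common processing time. Each job contains exactly one multiple of $p$, which we call its anchor. An $M$-feasible schedule selects at most $M$ jobs for each pair of a day and an anchor. Build a network with an arc of capacity $k$ from the source to each client, an arc of capacity $1$ for each job from its client to its pair, and an arc of capacity $M$ from each pair to the sink. The network has a flow of value $kn$, and an integral such flow gives a $k$-fair schedule with at most $M$ jobs per pair. The jobs containing a time point $\tau$ have their anchors in the open interval $(\tau-p,\tau+p)$, which contains at most two multiples of $p$. So this schedule is $2M$-feasible.
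\end{proof}

\subsection{Open problems}

We close with three questions that our results do not answer.
\begin{itemize}
\item Where is the boundary of tractability when all processing times are equal? By Proposition~\ref{prop:identical}, it differs from~\eqref{eq:threshold} unless $\mathrm P=\mathrm{NP}$.
\item Our reduction is polynomial for fixed parameters, but its degree is very large. Are there reductions of near-linear size for all the hard cases?
\item What are the best guarantees when $k$ or $M'$ grows slowly with $n$? Theorem~\ref{thm:main}$(i)$ still applies in this range, but Theorem~\ref{thm:main}$(ii)$ is proved only for constants.
\end{itemize}

\end{document}
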